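# Hybrid proximal point algorithms with few inaccurate iterates for variational inequalities having a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two hybrid proximal point algorithms are given for a variational inequality in $\mathbb{R}^n$ with a continuous mapping and a Minty solution. Each iteration takes one proximal step, with parameters bounded away from zero and relative errors at most $\gamma<1$. In this setting Lei and He proved convergence without a rate. We retain convergence of the whole sequence and bound, for all small $\varepsilon$ at once, the total number of iterations whose residual is at least $\varepsilon$. Suppose that $R$ bounds the initial distance to a Minty solution, and put $L=\log(R/\varepsilon)$. For the first algorithm this number is $O(nL\log^2L)$. Up to the factor $\log^2L$, this is optimal among deterministic methods that must accept any proximal point. For the second algorithm the number is $O(n^2\log(2n)L)$, and the trajectory has length $O(n\log(2n)R)$. If no bound $R$ is known, the orders in $\varepsilon$ are unchanged. All bounds count proximal steps, not arithmetic operations.

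**Key words.** Variational inequality, Minty solution, Proximal point algorithm, Rate of convergence, Finite length.

## 1. Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuous. The problem $\mathrm{VI}(F,C)$ asks for $\bar x\in C$ with

$$\langle F(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Instead of monotonicity, we suppose that the associated Minty variational inequality is solvable.

Under this hypothesis, [2] obtained convergence of the whole sequence for a double projection method, and [4] treated equilibrium problems by shrinking projections. Building on the hybrid method of [3], Lei and He [1] introduced the scheme

$$y^k=\Pi_C(x^k-\beta F(y^k)),\qquad x^{k+1}=\Pi_{C\cap G_k}(x^k). \tag{1.2}$$

Here $\Pi$ is the metric projection, and $G_k$ is the farthest from $x^k$ of the half-spaces $\{z:\langle F(y^j),z-y^j\rangle\le0\}$, $j\le k$. Their Theorems 3.1 and 3.2 state that (1.2) and an inexact version converge to a solution. The convergence can be slow: Example 2.1 below shows that the residuals need not be summable, even in the plane.

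To measure the speed of an entire sequence, let $N(\varepsilon)$ be the number of iterations, over the whole infinite run, whose residual is at least $\varepsilon$. For Lipschitz mappings, the extragradient analysis in [5] gives $N(\varepsilon)=O(\varepsilon^{-2})$. Algorithms for chasing nested convex bodies [12-14], applied to the intersections of the proximal half-spaces, give finite length and hence $N(\varepsilon)=O(\varepsilon^{-1})$. This link is exploited for convex minimization in [15].

Logarithmic bounds are known for the *first* accurate point. On a compact set, [6] finds an $\varepsilon$-solution for a Lipschitz mapping in time polynomial in $n$ and $\log(1/\varepsilon)$. The closest result to ours is [7, Theorem 32], which finds one on a compact set with $O(n\log(n/\varepsilon))$ proximal steps and allows set-valued mappings. Both methods take $\varepsilon$ as an input and stop at that point. They assert nothing about convergence or about later iterates.

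We replace the projection in (1.2) by

$$x^{k}=\arg\min_{x\in P_k}\left\{\frac{\|x-x^0\|^2}{\sigma^2}+\int U(K_k(s),x)\,dg(s)\right\}. \tag{1.3}$$

The set $P_k$ is the part of $C$ that satisfies all earlier cuts, while $K_k(s)$ records only the cuts of depth at least $\sigma s$. The function $U$ is a barrier built from inscribed ellipsoids, and $g$ weights the scales. Under the hypotheses of [1], we prove the following.

- The sequence (1.3) converges to a solution. If $\int_0^1g(s)\,ds/s<\infty$, the values of $g$ at the normalized residuals have an explicitly bounded sum (Theorem 3.1). One choice of $g$ gives $N(\varepsilon)=O(n\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ for all small $\varepsilon$ simultaneously.
- For every $n$ and $g$, the bound on this sum is optimal up to an absolute constant, among deterministic methods facing a worst-case choice of proximal points (Proposition 3.3).
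- A second algorithm converges along a trajectory of finite length and has $N(\varepsilon)=O(n^2\log(2n)\log(1/\varepsilon))$ (Theorem 3.2).

These constants presuppose a given bound on the distance from $x^0$ to a Minty solution. Without one, convergence and the orders in $\varepsilon$ persist. Every proximal step is counted as an iteration, so no trial points are hidden. We know of no earlier polylogarithmic bound on $N(\varepsilon)$ under these hypotheses.

Several ingredients come from earlier work. The cut is that of [3], and the anchoring at $x^0$ is familiar from shrinking projection methods. Proposition 3.2 adapts the volume argument behind the method of inscribed ellipsoids [8, 9]. Volume potentials at many scales appear in contextual search [10, 11], and the second algorithm is related to the recursive centroid method of [12].

Section 2 collects definitions, lemmas and the example. Section 3 contains the two algorithms, their analysis and the lower bound.

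## 2. Preliminaries

We write $B$ for the closed unit ball and $r(x):=x-\Pi_C(x-F(x))$ for the natural residual.

**Definition 2.1.** The set of Minty solutions is

$$S:=\{x\in C:\langle F(y),y-x\rangle\ge0,\ \forall y\in C\}.$$

It is closed and convex. For a starting point $x^0\in C$, put $d_0:=\operatorname{dist}(x^0,S)$.

**Definition 2.2.** Fix $c>0$ and $\gamma\in[0,1)$. A point $y^k\in C$ is a *proximal point* of $x^k\in C$ if there are $c_k\ge c$ and $\eta^k\in\mathbb{R}^n$ with

$$\langle y^k+c_kF(y^k)-x^k-\eta^k,z-y^k\rangle\ge0\quad\forall z\in C,\qquad\|\eta^k\|\le\gamma\|x^k-y^k\|. \tag{2.1}$$

It is *exact* if $\eta^k=0$. We set

$$\kappa:=\frac1c\sqrt{\frac{1+\gamma}{1-\gamma}},\qquad N(\varepsilon):=\#\{k:\|r(y^k)\|\ge\varepsilon\}.$$

Condition (2.1) is the criterion of [1] without its uniform upper bounds on $c_k$ and $\|\eta^k\|$. If $y^k=x^k$, then $x^k$ solves (1.1). Proximal points need not be unique, and our upper bounds hold for every choice of them.

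**Remark 2.1.** If $F$ is Lipschitz with constant at most $\gamma/c$, then $y^k=\Pi_C(x^k-cF(x^k))$ satisfies (2.1) with $c_k=c$ and $\eta^k=c(F(y^k)-F(x^k))$. A proximal step then costs one projection and two values of $F$.

**Definition 2.3.** A *gauge* is a nondecreasing right-continuous function $g:[0,\infty)\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Thus $dg$ is a probability measure on $(0,1]$. We put

$$J(g):=\int_0^1\frac{g(s)}s\,ds=\int\ln\frac1s\,dg(s),$$

where the equality is Fubini's theorem.

**Lemma 2.1.** [17] The projection $\Pi_C$ is nonexpansive. A point $y\in C$ equals $\Pi_C(x)$ iff $\langle x-y,z-y\rangle\le0$ for all $z\in C$. In particular, $r(x)=0$ iff $x$ solves (1.1).

**Lemma 2.2.** [1, Proposition 3.2] If $S\ne\emptyset$, every $x^k\in C$ has an exact proximal point for every value of $c_k$.

**Lemma 2.3.** [16] A hyperplane through the centroid of a convex body leaves at least the fraction $1/e$ of its volume on each side.

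**Lemma 2.4.** Let $p^j$ be distinct points, and let $v^j$ and $x^*$ satisfy $\langle v^j,p^j-x^*\rangle>0$. Suppose that the family is finite, or that $p^j\to x^*$ and $v^j\to0$. Then some continuous $F$ satisfies $F(p^j)=v^j$ for all $j$ and $\langle F(z),z-x^*\rangle\ge0$ for all $z\in\mathbb{R}^n$.

*Proof.* Each $p^j$ is isolated in the family. Choose disjoint balls $p^j+\rho_jB$ on which $\langle v^j,z-x^*\rangle>0$, and put

$$F(z)=\sum_j\max\{0,1-\|z-p^j\|/\rho_j\}\,v^j.$$

In the infinite case the series converges uniformly, because the supports are disjoint and $v^j\to0$. □

**Example 2.1.** Take the unit discs in $\mathbb{R}^2$ centred at $(0,\pm1)$. Let $x^0=(1,1)$, and let $x^{k+1}$ be the projection of $x^k$ onto the disc that does not contain it. Put $t_k=\|x^k-x^{k+1}\|$.

Since $\|x^{k+1}\|^2\le\|x^k\|^2-t_k^2$, we have $t_k\to0$. Every cluster point therefore lies in both discs, so $x^k\to0$. The first coordinates satisfy $x_1^{k+1}=x_1^k/(1+t_k)>0$. Hence the points are distinct and $\sum_kt_k=\infty$.

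The vector $x^k-x^{k+1}$ is an outer normal at $x^{k+1}\neq0$ to a disc containing $0$, so $\langle x^k-x^{k+1},x^{k+1}\rangle>0$. Lemma 2.4 gives a continuous $F$ with $F(x^{k+1})=x^k-x^{k+1}$ and $0\in S$, where $C=\mathbb{R}^2$.

For $\beta=1$, the point $y^k=x^{k+1}$ is admissible in (1.2). The $j$th half-space supports one of the discs at $x^{j+1}$. Its distance from $x^k$ is thus at most $t_k$, with equality only for $j=k$. So $\{x^k\}$ is a run of (1.2), and

$$\sum_k\|r(y^k)\|=\sum_k\|x^{k+1}-x^k\|=\infty.$$

## 3. Main Results

For a proximal point $y^k\ne x^k$, the vector $u^k:=x^k-y^k+\eta^k$ is nonzero. Define

$$a^k:=\frac{u^k}{\|u^k\|},\qquad t_k:=\langle a^k,x^k-y^k\rangle,\qquad H_k:=\{z:\langle a^k,z-x^k\rangle\le-t_k\}.$$

We call $t_k$ the depth of the cut. Put $P_0:=C$ and $P_{k+1}:=P_k\cap H_k$.

**Proposition 3.1.** We have

$$S\subset H_k,\qquad t_k\ge\sqrt{1-\gamma^2}\,\|x^k-y^k\|,\qquad\|r(y^k)\|\le\kappa t_k. \tag{3.1}$$

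If $x^{k+1}\in H_k$ for all $k$, then $t_k\le\|x^{k+1}-x^k\|$. If moreover $\{x^k\}$ converges, then $\{y^k\}$ has the same limit, and this limit solves (1.1).

*Proof.* By (2.1), $\langle u^k,z-y^k\rangle\le c_k\langle F(y^k),z-y^k\rangle$ for $z\in C$. The right side is nonpositive for $z\in S$, so $S\subset H_k$.

Let $w=x^k-y^k$. From $\|u^k-w\|\le\gamma\|w\|$ we get

$$2\langle u^k,w\rangle\ge\|u^k\|^2+(1-\gamma^2)\|w\|^2\ge2\sqrt{1-\gamma^2}\,\|u^k\|\|w\|,$$

which is the bound on $t_k$. Lemma 2.1 gives $y^k=\Pi_C(y^k-F(y^k)+u^k/c_k)$, and hence

$$\|r(y^k)\|\le\|u^k\|/c_k\le(1+\gamma)\|w\|/c\le\kappa t_k.$$

The remaining statements follow from $t_k=\operatorname{dist}(x^k,H_k)$ and the continuity of $r$. □

We next define the barrier. Fix $\sigma>0$. For a symmetric positive definite matrix $V$, let $E(x,V):=x+V^{1/2}B$ and

$$f(x,V):=\frac{\|x-x^0\|^2+\operatorname{tr}V}{\sigma^2}-n-\ln\det\frac{V}{\sigma^2}.$$

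The function $f$ is nonnegative and has compact sublevel sets. For a closed convex set $K$ and $x\in\operatorname{int}K$, put

$$U(K,x):=\inf\{f(x,V):E(x,V)\subset K\}.$$

The point on the left of the next inequality does not depend on the sets. This is what allows one iterate to serve all scales.

**Proposition 3.2.** Let $K'\subset K$ be closed and convex, let $x\in\operatorname{int}K$ and $x'\in\operatorname{int}K'$, and put $\bar x=(x+x')/2$. Then

$$2U(K,\bar x)\le U(K,x)+U(K',x'). \tag{3.2}$$

If $x\notin\operatorname{int}K'$, the right side may be decreased by $1/5$.

*Proof.* Take any $E=E(x,V)\subset K$ and $E'=E(x',V')\subset K'$. Diagonalize simultaneously:

$$V'=TT^\top,\qquad V=T\Lambda^2T^\top,\qquad\Lambda=\operatorname{diag}(\lambda_i),\quad\lambda_i>0.$$

With $h=(x'-x)/2$, define

$$G=T\Lambda T^\top,\qquad V_1=\tfrac14T(I+\Lambda)^2T^\top,\qquad V_2=G+hh^\top.$$

We claim that $E(\bar x,V_1)$ and $E(\bar x,V_2)$ lie in $K$. The first consists of the midpoints of $x+T\Lambda v\in E$ and $x'+Tv\in E'$, for $v\in B$.

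For the second, fix $w\in\mathbb{R}^n$ and write $p=\|\Lambda T^\top w\|$, $p'=\|T^\top w\|$ and $\delta=\langle h,w\rangle$. The support function of $\operatorname{co}(E\cup E')-\bar x$ at $w$ equals $m=\max\{p-\delta,p'+\delta\}$. Since $m+\delta\ge p$ and $m-\delta\ge p'$, we have $m\ge0$ and

$$m^2\ge pp'+\delta^2\ge w^\top Gw+\delta^2=w^\top V_2w.$$

Comparison of support functions proves the claim.

Both $V_1$ and $G$ are at most $(V+V')/2$ in the semidefinite order. Also

$$\|\bar x-x^0\|^2+\|h\|^2=\tfrac12\left(\|x-x^0\|^2+\|x'-x^0\|^2\right),\qquad(\det G)^2=\det V\det V'.$$

It follows that, for $i=1,2$,

$$2U(K,\bar x)\le2f(\bar x,V_i)\le f(x,V)+f(x',V')-2\ln\frac{\det V_i}{\det G}. \tag{3.3}$$

The two ratios are

$$\frac{\det V_1}{\det G}=\prod_j\frac{(1+\lambda_j)^2}{4\lambda_j},\qquad\frac{\det V_2}{\det G}=1+\|\Lambda^{-1/2}T^{-1}h\|^2.$$

Both are at least $1$. Taking infima over $V$ and $V'$ gives (3.2).

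Suppose now that $x\notin\operatorname{int}K'$. Then $x\notin\operatorname{int}E'$, so $\|T^{-1}h\|\ge1/2$. If some $\lambda_j\ge2$, the first ratio is at least $9/8$. Otherwise the second is at least $9/8$. As $2\ln(9/8)>1/5$, the last assertion follows from (3.3). □

For $s\in(0,1]$ and $x\in P_k$, define

$$K_k(s):=\{z\in\mathbb{R}^n:\langle a^j,z-x^j\rangle\le0\text{ for all }j<k\text{ with }t_j\ge\sigma s\},$$

$$\Phi_k(x):=\frac{\|x-x^0\|^2}{\sigma^2}+\int U(K_k(s),x)\,dg(s).$$

**Algorithm 1.** (Hybrid algorithm with a multiscale barrier)

Step 0. Choose $x^0\in C$, $R>0$ and a gauge $g$ with $J(g)<\infty$. Set $\sigma=R/\sqrt n$ and $k=0$.

Step 1. Find a proximal point $y^k$ of $x^k$. Stop if $y^k=x^k$.

Step 2. Let $x^{k+1}$ minimize $\Phi_{k+1}$ over $P_{k+1}$. Increase $k$ by one and go to Step 1.

**Remark 3.1.** (1) If $x\in P_k$, then $\langle a^j,x-x^j\rangle\le-t_j$ for all $j<k$. Hence $x+\sigma sB\subset K_k(s)$. The choice $V=\sigma^2s^2I$ gives

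$$U(K_k(s),x)\le\frac{\|x-x^0\|^2}{\sigma^2}+2n\ln\frac1s. \tag{3.4}$$

(2) The set $K_k(s)$ is constant on each of at most $k+1$ intervals, so the integral is a finite sum. Introduce a matrix $A_i=V_i^{1/2}$ for each interval of positive measure. The inclusions become constraints $\langle a^j,x-x^j\rangle+\|A_ia^j\|\le0$. Thus Step 2 is a finite-dimensional convex program that does not involve $F$. Its objective has compact sublevel sets, and it is feasible when $S\ne\emptyset$, so the minimum is attained.

**Theorem 3.1.** Suppose that $S\ne\emptyset$, and let $R>0$ be arbitrary. Then Algorithm 1 stops at a solution of $\mathrm{VI}(F,C)$, or else $\{x^k\}$ and $\{y^k\}$ converge to the same solution. In both cases,

$$\sum_kg\left(\frac{\|r(y^k)\|}{\kappa\sigma}\right)\le10n\left(J(g)+\frac{d_0^2}{R^2}\right) \tag{3.5}$$

and

$$\sum_k\|r(y^k)\|^2\le4\kappa^2\left(J(g)R^2+d_0^2\right). \tag{3.6}$$

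*Proof.* Since $\Phi_0(x)=2\|x-x^0\|^2/\sigma^2$, the point $x^k$ minimizes $\Phi_k$ over $P_k$ for every $k\ge0$. Write $v_k=\Phi_k(x^k)$, so that $v_0=0$. The point $\Pi_S(x^0)$ belongs to $P_k$, and (3.4) yields

$$v_k\le2n\left(J(g)+d_0^2/R^2\right). \tag{3.7}$$

Let $l>k$ and $\bar x=(x^k+x^l)/2\in P_k$. For every $s$ we have $K_l(s)\subset K_k(s)$. If $s\le t_k/\sigma$, the inequality $\langle a^k,z-x^k\rangle\le0$ is among those defining $K_l(s)$, so $x^k\notin\operatorname{int}K_l(s)$. These values of $s$ have measure $g(t_k/\sigma)$.

Apply Proposition 3.2 for each $s$ and integrate. Using the parallelogram law for the first term of $\Phi_k$, we obtain

$$2v_k\le2\Phi_k(\bar x)\le v_k+v_l-\frac{\|x^l-x^k\|^2}{2\sigma^2}-\frac15g(t_k/\sigma).$$

That is,

$$v_l-v_k\ge\frac{\|x^l-x^k\|^2}{2\sigma^2}+\frac15g(t_k/\sigma). \tag{3.8}$$

By (3.7) and (3.8), $\{v_k\}$ is nondecreasing and bounded. If the run is infinite, (3.8) then shows that $\{x^k\}$ is a Cauchy sequence, and Proposition 3.1 identifies its limit as a solution.

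Finally, sum (3.8) with $l=k+1$ and use (3.7). Since $\|r(y^k)\|\le\kappa t_k\le\kappa\|x^{k+1}-x^k\|$, this gives (3.5) and (3.6). A terminal iteration has residual zero and contributes nothing. □

**Corollary 3.1.** Suppose that $S\neq\emptyset$. In Algorithm 1 take

$$g(s)=\frac1{\ln(e/s)\,\bigl(1+\ln\ln(e/s)\bigr)^2},\qquad0<s\le1.$$

Then, for all $\varepsilon\in(0,\kappa\sigma]$ simultaneously,

$$N(\varepsilon)\le10n\left(1+\frac{d_0^2}{R^2}\right)L_\varepsilon(1+\ln L_\varepsilon)^2,\qquad L_\varepsilon:=1+\ln\frac{\kappa\sigma}\varepsilon. \tag{3.9}$$

The same run satisfies $N(\varepsilon)\le4\kappa^2(R^2+d_0^2)/\varepsilon^2$ for all $\varepsilon>0$, and $\sum_k\|r(y^k)\|^p<\infty$ for all $p>0$.

*Proof.* The substitution $\tau=1+\ln\ln(e/s)$ gives $J(g)=\int_1^\infty\tau^{-2}d\tau=1$. Each index counted by $N(\varepsilon)$ contributes at least $g(\varepsilon/(\kappa\sigma))$ to (3.5) and at least $\varepsilon^2$ to (3.6). The last assertion holds because $s^p\le g(s)$ for small $s$. □

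We turn to optimality. By a *deterministic method* we mean a rule that starts at $x^0=0$ and selects $x^k$ as a function of $y^0,\dots,y^{k-1}$. It has no control over which proximal point is returned. The proof below uses the classical device of shrinking a box one coordinate at a time.

**Proposition 3.3.** Let $C=\mathbb{R}^n$, $c_k\equiv1$, $R>0$ and $\sigma=R/\sqrt n$. Fix a deterministic method and indices $i_0,\dots,i_m\in\{1,\dots,n\}$, and put $q_k=\#\{j<k:i_j=i_k\}$. Then there are a continuous $F$ with $S\ne\emptyset$ and $d_0\le6R$, and a choice of exact proximal points, such that

$$\|r(y^k)\|>\sigma3^{-q_k},\qquad k=0,\dots,m.$$

*Proof.* Begin with the box $[-6\sigma,6\sigma]^n$. At step $k$, its side in coordinate $i=i_k$ will have length $\ell=12\sigma3^{-q_k}$.

If $x_i^k$ is at least the midpoint of this side, keep the lower third of the side and obtain $y^k$ from $x^k$ by subtracting $\tau$ from coordinate $i$. Otherwise keep the upper third and add $\tau$. In either case choose $\tau\in(\ell/12,\ell/6)$ so that $y^k$ differs from all earlier $y^j$. Then $\langle x^k-y^k,y^k-z\rangle>0$ for every $z$ in the new box.

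Take $x^*$ in the final box, so that $\|x^*\|\le6R$. Lemma 2.4 gives a continuous $F$ with $x^*\in S$ and $F(y^k)=x^k-y^k$. Each $y^k$ is an exact proximal point, and $\|r(y^k)\|=\tau>\sigma3^{-q_k}$. □

**Remark 3.2.** (1) Let the indices $i_k$ run cyclically and let $m\to\infty$. For any deterministic method, the supremum of $\sum_kg(\|r(y^k)\|/\sigma)$ over these problems is at least

$$n\sum_{q\ge0}g(3^{-q})\ge n\max\{1,J(g)/\ln3\}\ge\frac n3(1+J(g)).$$

On the same problems $\kappa=1$, and (3.5) gives at most $360n(1+J(g))$. So (3.5) is optimal up to an absolute constant, and no uniform bound exists when $J(g)=\infty$. The same construction forces $N(\varepsilon)\ge n\log_3(\sigma/\varepsilon)$.

(2) The factor $(1+\ln L_\varepsilon)^2$ can be removed at any one prescribed accuracy $\varepsilon_0\le\kappa\sigma$. Give weight $1/(2L_{\varepsilon_0})$ to the point mass at $\varepsilon_0/(\kappa\sigma)$, and the remaining weight to the measure of Corollary 3.1. Then $J\le3/2$, and

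$$N(\varepsilon_0)\le30n(1+d_0^2/R^2)L_{\varepsilon_0},$$

while (3.9) holds with $30$ in place of $10$. For $R\ge d_0$, the total number of $\varepsilon_0$-inaccurate steps is thus within the order that [7] requires to reach one accurate point.

(3) For $n\ge2$, take $i_0=\dots=i_{m-1}=1$ and $i_m=2$. A residual larger than $\sigma$ can then be forced at an arbitrarily late step. Hence no deterministic method has a uniform bound on its $k$th residual that tends to zero. This is why the rates are expressed through $N(\varepsilon)$.

The second algorithm removes the iterated logarithm at all accuracies and has finite length. The price is a larger dependence on $n$.

Let $M$ be the least positive integer with $M\ge24n\ln(8M)$. Then

$$48n\le M\le25n\ln(8M),\qquad M=O(n\ln(2n)).$$

Given $R>0$, put $\theta=1/(8M)$ and $s_\ell=2R\theta^{M^\ell}$ for $\ell=0,1,\dots$. The algorithm stores convex bodies $Q_0,Q_1,\dots$ with centroids $b_0,b_1,\dots$. Together with the current set $P_k$, they determine

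$$D_0:=P_k\cap(x^0+RB),\qquad D_{\ell+1}:=D_\ell\cap\bigl(b_\ell+\theta(Q_\ell-b_\ell)+s_\ell B\bigr). \tag{3.10}$$

To *renew from level $j$* means to set $Q_\ell:=D_\ell+s_\ell B$ successively for $\ell=j,j+1,\dots$, each $D_\ell$ being formed from the bodies already updated.

**Algorithm 2.** (Hybrid algorithm with nested regions)

Step 0. Choose $x^0\in C$ and $R>0$. Set $k=0$ and renew from level $0$.

Step 1. Find a proximal point $y^k$ of $x^k$. Stop if $y^k=x^k$.

Step 2. Replace $P_k$ by $P_{k+1}$ in (3.10). Let $j_k$ be the least $\ell$ with

$$\operatorname{vol}(D_\ell+s_\ell B)\le\tfrac56\operatorname{vol}Q_\ell,$$

and renew from level $j_k$. If there is no such $\ell$, set $j_k=\infty$ and renew nothing.

Step 3. Choose any $x^{k+1}\in D_{k+1}$, for instance $\Pi_{D_{k+1}}(x^k)$. Increase $k$ by one and go to Step 1.

**Remark 3.3.** For given cuts, the history of the levels $0,\dots,\ell$ does not depend on the higher levels. Each iterate therefore requires only finitely many of the sets, and these can be recovered from the stored cuts. Exact volumes and centroids are used, and we make no claim about their cost.

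**Proposition 3.4.** Suppose that $S\ne\emptyset$ and $R\ge d_0$. At the start of each iteration $k$, the following hold for all $\ell$.

(a) $D_\ell\ne\emptyset$, $D_\ell+s_\ell B\subset Q_\ell$, and $D_{\ell+1}$ contains a translate of $\theta D_\ell$.

(b) $\operatorname{diam}D_\ell\le\Delta_\ell:=2R(2M)^{-\ell}$.

(c) If $k>\ell$ and the new cut has $t_k\ge2s_\ell$, then $j_k\le\ell$.

*Proof.* (a) We use induction on $k$ and, for each $k$, on $\ell$. The set $D_0$ contains $\Pi_S(x^0)$. Suppose that $D_\ell\ne\emptyset$. Either level $\ell$ has just been renewed, or $Q_\ell$ is unchanged, $D_\ell$ has only decreased, and the test in Step 2 failed at level $\ell$. In both cases,

$$D_\ell+s_\ell B\subset Q_\ell,\qquad\operatorname{vol}(D_\ell+s_\ell B)>\tfrac56\operatorname{vol}Q_\ell.$$

By separation and Lemma 2.3, a closed convex subset of $Q_\ell$ that misses $b_\ell$ has at most the fraction $1-1/e<5/6$ of the volume. So some $p\in D_\ell$ satisfies $\|p-b_\ell\|\le s_\ell$. Then

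$$p+\theta(D_\ell-p)=b_\ell+\theta(D_\ell-b_\ell)+(1-\theta)(p-b_\ell)\subset D_{\ell+1}.$$

In particular, $D_{\ell+1}\neq\emptyset$.

(b) The case $\ell=0$ is clear. If the bound holds at level $\ell$ at all times, then $\operatorname{diam}Q_\ell\le\Delta_\ell+2s_\ell$ at all times. Since $M^\ell\ge\ell+1$, we have $s_\ell\le\theta\Delta_\ell$. Therefore

$$\operatorname{diam}D_{\ell+1}\le\theta(\Delta_\ell+2s_\ell)+2s_\ell\le4\theta\Delta_\ell=\Delta_{\ell+1}.$$

(c) Since $x^k\in D_k\subset D_{\ell+1}$, there is $q\in Q_\ell$ such that $w=(1-\theta)b_\ell+\theta q$ satisfies $\|x^k-w\|\le s_\ell$. For $z\in(D_\ell\cap H_k)+s_\ell B$,

$$\langle a^k,z-w\rangle\le-t_k+2s_\ell\le0.$$

On the other hand, the set

$$(1-\theta)\{z\in Q_\ell:\langle a^k,z-b_\ell\rangle>0\}+\theta q$$

lies in $Q_\ell\cap\{z:\langle a^k,z-w\rangle>0\}$. By Lemma 2.3, its share of the volume of $Q_\ell$ is at least $(1-\theta)^n/e\ge1/(2e)>1/6$. So the test in Step 2 is satisfied at level $\ell$. □

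**Theorem 3.2.** Suppose that $S\ne\emptyset$ and $R\ge d_0$. Then Algorithm 2 stops at a solution of $\mathrm{VI}(F,C)$, or else $\{x^k\}$ and $\{y^k\}$ converge to the same solution. In both cases,

$$\sum_k\|x^{k+1}-x^k\|\le(2M+4)R, \tag{3.11}$$

and, for all $\varepsilon\in(0,\kappa R]$ simultaneously,

$$N(\varepsilon)\le50nM\ln\frac{4\kappa R}\varepsilon. \tag{3.12}$$

*Proof.* Let $\nu_\ell=\#\{k:j_k=\ell\}$. We bound $\nu_\ell$ by following $\ln\operatorname{vol}Q_\ell$.

The body $Q_\ell$ always lies in $x^0+2RB$ and contains a ball of radius $s_\ell$. Hence $\ln\operatorname{vol}Q_\ell$ stays in an interval of length $M^\ell n\ln(8M)$. At iteration $k$ there are three cases.

- If $j_k>\ell$, it does not change.
- If $j_k=\ell$, it decreases by at least $\ln(6/5)>1/6$.
- If $j_k=j<\ell$, it increases by at most $(\ell-j)n\ln(8M)$. Indeed, the new $Q_\ell$ lies in $D_j+s_\ell B$, where $D_j$ is taken at the start of the iteration. By Proposition 3.4(a), the old $Q_\ell$ contains a translate of $\theta^{\ell-j}(D_j+s_\ell B)$.

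Since $6n\ln(8M)\le M/4$, these cases give

$$\nu_\ell\le\frac M4\Bigl(M^\ell+\sum_{j<\ell}(\ell-j)\nu_j\Bigr).$$

If $\nu_j\le M^{j+1}/2$ for all $j<\ell$, the inner sum is at most $\frac12M^\ell(1-1/M)^{-2}\le M^\ell$. By induction,

$$\nu_\ell\le\tfrac12M^{\ell+1}\quad\text{for all }\ell. \tag{3.13}$$

Put $m=\min\{j_k,k\}$. During iteration $k$ the set $D_m$ can only decrease, so its value at the start of the iteration contains both $x^k$ and $x^{k+1}$. Proposition 3.4(b) and (3.13) yield

$$\sum_k\|x^{k+1}-x^k\|\le\sum_\ell\nu_\ell\Delta_\ell+\sum_k\Delta_k\le2MR+4R.$$

This is (3.11). As $x^{k+1}\in H_k$, the convergence statement follows from Proposition 3.1.

Now let $\ell$ be the least index with $2s_\ell\le\varepsilon/\kappa$. Every index counted by $N(\varepsilon)$ has $t_k\ge2s_\ell$. By Proposition 3.4(c) and (3.13),

$$N(\varepsilon)\le\ell+1+\sum_{j\le\ell}\nu_j\le2M^{\ell+1}.$$

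For $\ell=0$ this already implies (3.12). For $\ell\ge1$, minimality gives $M^{\ell-1}\ln(8M)<\ln(4\kappa R/\varepsilon)$. Then (3.12) follows from $M\le25n\ln(8M)$. □

The assumption $R\ge d_0$ is removed by doubling.

**Corollary 3.2.** Suppose that $S\ne\emptyset$, and let $R>0$ be arbitrary. Restart Algorithm 2 from Step 0, with the same $x^0$ and twice the radius, whenever a cut makes $D_0$ empty. Let $p$ be the least positive integer with $\bar R:=2^{p-1}R\ge d_0$. Then the resulting sequence stops at a solution or converges to one, its length is at most $6M\bar R$, and

$$N(\varepsilon)\le p\left(1+50nM\ln\frac{4\kappa\bar R}\varepsilon\right),\qquad0<\varepsilon\le\kappa R.$$

*Proof.* There are at most $p$ runs. In Proposition 3.4 and Theorem 3.2, the inequality $R\ge d_0$ served only to keep $D_0$ nonempty. Their estimates therefore apply to each run, apart from the last proximal step of an interrupted run. The return to $x^0$ costs at most the radius of that run. The radii sum to at most $2\bar R$, and $2M+5\le3M$. Adding the estimates completes the proof. □

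We have not settled whether a single method can attain $N(\varepsilon)=O(n\log(R/\varepsilon))$ at all accuracies. Corollary 3.1 exceeds this order by a squared iterated logarithm, and Theorem 3.2 by a factor $n\log(2n)$. The constant in (3.11) is also larger than the $O(\sqrt{n\log n})$ of [13], which concerns length alone.
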